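# The exact stepsize range of the block-decomposition hybrid proximal extragradient framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the block-decomposition hybrid proximal extragradient (BD-HPE) framework of Monteiro and Svaiter for finite-dimensional two-block monotone inclusions, in which both proximal subproblems are solved within relative error tolerances. Its iteration-complexity bounds require a stepsize condition, and its authors asked whether this condition can be weakened. We answer the question for constant stepsizes. When the blocks are coupled by a skew linear map, we give an explicit stepsize threshold for every choice of tolerances smaller than one. An $O(1/\sqrt k)$ pointwise bound holds below the threshold, an $O(1/k)$ ergodic bound holds up to and including it, and neither range can be enlarged. The threshold strictly exceeds the known one on an explicit set of tolerances, which contains all sufficiently small ones. For general monotone coupling, we show that the known condition cannot be weakened. As an application, we find the exact range of tolerances for which these bounds hold for an alternating direction method of multipliers with two inexact subproblems.

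## 1 Introduction

Many convex programs, saddle point problems and equilibrium problems take the form of a two-block monotone inclusion

$$0\in F_x(x,y)+A(x),\qquad 0\in F_y(x,y)+B(y). \tag{1}$$

Here $A$ and $B$ are maximal monotone, $F=(F_x,F_y)$ is continuous and monotone, and $F_x(x,\cdot)$ is $L_{xy}$-Lipschitz continuous. An iteration of the BD-HPE framework of Monteiro and Svaiter [16] approximately solves a proximal subproblem in $x$, then one in $y$, and ends with an extragradient step. The subproblems have stepsize $\lambda$ and relative error tolerances $\sigma_x,\sigma_y$. A third tolerance $\tilde\sigma\le\sigma_x$ controls the equation residual of the first subproblem. We take $\tilde\sigma=\sigma_x$ in this introduction only.

The main results of [16], Theorems 3.2 and 3.3 there, give an $O(1/k)$ ergodic bound when

$$\lambda^2L_{xy}^2\le(1-\sigma_x^2)(1-\sigma_y^2), \tag{2}$$

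and an $O(1/\sqrt k)$ pointwise (best-iterate) bound when the inequality is strict. Condition (2) makes each iteration a step of the hybrid proximal extragradient (HPE) method of Solodov and Svaiter [17]. Two questions are left open in [16]. Section 3 asks whether the framework, or a subclass of it, admits complexity bounds beyond this condition or with $\sigma_y=1$. Section 7 asks whether the analysis of the alternating direction method of multipliers (ADMM) extends to inexact subproblems. For the ADMM one has $\lambda L_{xy}=1$, so (2) forces $\sigma_x=\sigma_y=0$.

In this paper, we settle both questions for constant stepsizes. Suppose that the coupling is *skew*, that is, $F(x,y)=(G(x)+Ky,\,H(y)-K^*x)$ with $K$ linear. This is the case in the applications of [16] to linearly constrained optimization, to the sum of two operators and to the ADMM. For all $\sigma_x,\sigma_y\in[0,1)$, we prove that (2) can then be replaced by

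$$\lambda^2L_{xy}^2\le\frac{(1-\sigma_x^2)(1-\sigma_y^2)}{1-\mu^2},\qquad \mu=\max\Big\{0,\ 1-\frac{(1+\sigma_x)(1+\sigma_y)}2\Big\}, \tag{3}$$

again with strict inequality for the pointwise bound. We also prove that (3) cannot be weakened for skew coupling, that (2) cannot be weakened for general coupling, and that $\sigma_y=1$ permits divergence for every stepsize. For the inexact ADMM obtained from the framework, (3) becomes

$$\frac1{1-\sigma_x}+\frac1{1-\sigma_y}\le\frac52.$$

The closest earlier results concern exact subproblems. For $\sigma_x=\sigma_y=0$ and a bilinear saddle point problem, the framework is the method of Chambolle and Pock [6], and (3) reads $\lambda^2L_{xy}^2\le4/3$. This special case and its tightness are known. See He, Ma and Yuan [10] for the linearized ADMM, and [9, 12, 14] for primal-dual methods. Banert, Upadhyaya and Giselsson [4] also give an ergodic bound in the case of equality.

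Splitting methods with relative errors have been studied under other error criteria. Douglas-Rachford and ADMM variants with one inexact subproblem appear in [1, 2, 8, 13], and the last of these also uses an indefinite proximal term. Convergence with two inexact subproblems is proved by Eckstein and Yao [7] using an auxiliary sequence, and by Svaiter [18] using under-relaxation. Inexact Chambolle-Pock methods are developed in [3, 15]. To our knowledge, the exact trade-off between the stepsize and the tolerances of the BD-HPE framework has not been determined before.

Beyond (2), the distance to a solution may increase, so the reduction to the HPE method is unavailable. As in [4, 10], we use the monotonicity of one operator between different iterations. The idea of weighting such inequalities across many iterations comes from the multiplier theory of Zames and Falb [19], applied to optimization methods in [11]. Our weights arise from a tridiagonal smoothing of the iterates that is matched to $\sigma_y$.

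Section 2 collects background on enlargements and on the framework. Section 3 proves the complexity bounds, and Section 4 shows that the stepsize conditions are exact. Section 5 treats the ADMM, and Section 6 contains concluding remarks.

### 1.1 Notation

All spaces are finite-dimensional real inner product spaces, and products carry the canonical inner product. We write $z=(x,y)$, $z_k=(x_k,y_k)$ and $\tilde z_k=(\tilde x_k,\tilde y_k)$. For a sequence of vectors $\{w_i\}$, we set $w_k^a:=k^{-1}\sum_{i=1}^kw_i$. The conjugate and the $\varepsilon$-subdifferential of $f$ are denoted by $f^*$ and $\partial_\varepsilon f$.

## 2 Technical background

The first subsection recalls the transportation formula and derives a smoothing inequality from it. The second states the framework and its known stepsize condition.

### 2.1 The ε-enlargement of monotone operators

The $\varepsilon$-enlargement of a maximal monotone operator $T$ is

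$$T^\varepsilon(z):=\{v:\ \langle z-z',v-v'\rangle\ge-\varepsilon\ \text{ for all } z' \text{ and all } v'\in T(z')\}.$$

One has $T^0=T$, and $\partial_\varepsilon f\subset(\partial f)^\varepsilon$ for every proper closed convex $f$.

**Theorem 2.1** ([5, Theorem 2.3]; see also [16, Theorem 2.2]). *Let $T$ be maximal monotone and $v_i\in T^{\varepsilon_i}(z_i)$ with $\varepsilon_i\ge0$, for $i=1,\dots,N$. Given weights $\pi_i\ge0$ with sum one, put*

$$\bar z=\sum_i\pi_iz_i,\qquad\bar v=\sum_i\pi_iv_i,\qquad\bar\varepsilon=\sum_i\pi_i\big(\varepsilon_i+\langle z_i-\bar z,v_i\rangle\big).$$

*Then $\bar\varepsilon\ge0$ and $\bar v\in T^{\bar\varepsilon}(\bar z)$. If $f$ is proper closed convex and $v_i\in\partial_{\varepsilon_i}f(z_i)$ for all $i$, then $\bar v\in\partial_{\bar\varepsilon}f(\bar z)$.*

**Lemma 2.2.** *Let $B$ be maximal monotone with $0\in B(0)$, let $\tilde b_k\in B^{\varepsilon_k}(\tilde y_k)$ with $\varepsilon_k\ge0$ for $k=1,\dots,N$, and let $\tau\ge0$. There are unique $\hat y_0,\dots,\hat y_{N+1}$ such that $\hat y_0=0$, $\hat y_{N+1}=\hat y_N$ and*

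$$\tilde y_k=\hat y_k+\tau(2\hat y_k-\hat y_{k-1}-\hat y_{k+1}),\qquad k=1,\dots,N.$$

*They satisfy $\sum_{k=1}^N\big(\langle\tilde b_k,\tilde y_k-\hat y_k\rangle+\varepsilon_k\big)\ge0$.*

*Proof.* The $N\times N$ matrix $E$ of this system is symmetric, tridiagonal and positive definite. Its off-diagonal entries are nonpositive, and $E\mathbf 1\ge\mathbf 1$, where $\mathbf 1$ is the vector of ones. Its lower Cholesky factor is therefore bidiagonal with positive diagonal and nonpositive subdiagonal. The inverse $\Pi$ of this factor has nonnegative entries. Hence $W:=E^{-1}=\Pi^T\Pi$ has nonnegative entries, and $W\mathbf 1\le WE\mathbf 1=\mathbf 1$.

Let $h_k:=\langle\tilde b_k,\tilde y_k\rangle+\varepsilon_k$, which is nonnegative because $0\in B(0)$. For any row $\pi$ of $\Pi$, the inequality $\bar\varepsilon\ge0$ of Theorem 2.1, with weights proportional to $\pi$, gives

$$\Big\langle\sum_k\pi_k\tilde b_k,\sum_j\pi_j\tilde y_j\Big\rangle\le\Big(\sum_j\pi_j\Big)\sum_k\pi_kh_k.$$

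Summing over the rows, we get $\sum_k\langle\tilde b_k,\hat y_k\rangle\le\sum_k(W\mathbf 1)_kh_k\le\sum_kh_k$. ∎

### 2.2 The BD-HPE framework

We consider (1) under the following assumptions:

**A.1** $A:\mathbb X\rightrightarrows\mathbb X$ and $B:\mathbb Y\rightrightarrows\mathbb Y$ are maximal monotone;

**A.2** $F:\mathbb X\times\mathbb Y\to\mathbb X\times\mathbb Y$ is continuous and monotone;

**A.3** $\|F_x(x,y')-F_x(x,y)\|\le L_{xy}\|y'-y\|$ for all $x,y,y'$, where $L_{xy}>0$;

**A.4** problem (1) has a solution.

**BD-HPE framework with constant stepsize:**

0) Take $z_0=(x_0,y_0)$, $\lambda>0$, $0\le\tilde\sigma\le\sigma_x<1$ and $0\le\sigma_y<1$, and put $k=1$;

1) find $\tilde x_k$, $\varepsilon^x_k\ge0$ and $\tilde a_k\in A^{\varepsilon_k^x}(\tilde x_k)$ for which $r^x_k:=\lambda[F_x(\tilde x_k,y_{k-1})+\tilde a_k]+\tilde x_k-x_{k-1}$ satisfies

$$\|r_k^x\|^2+2\lambda\varepsilon_k^x\le\sigma_x^2\|\tilde x_k-x_{k-1}\|^2,\qquad\|r^x_k\|\le\tilde\sigma\|\tilde x_k-x_{k-1}\|; \tag{4}$$

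2) find $\tilde y_k$, $\varepsilon^y_k\ge0$ and $\tilde b_k\in B^{\varepsilon_k^y}(\tilde y_k)$ for which $r^y_k:=\lambda[F_y(\tilde x_k,\tilde y_k)+\tilde b_k]+\tilde y_k-y_{k-1}$ satisfies

$$\|r_k^y\|^2+2\lambda\varepsilon_k^y\le\sigma_y^2\|\tilde y_k-y_{k-1}\|^2; \tag{5}$$

3) put $v_k=F(\tilde z_k)+(\tilde a_k,\tilde b_k)$ and $z_k=z_{k-1}-\lambda v_k$, increase $k$ by one, and return to step 1.

**end**

Throughout, $d_0$ is the distance from $z_0$ to the solution set, and

$$\ell:=\lambda L_{xy},\qquad\alpha:=1-\sigma_x^2,\qquad\beta:=1-\sigma_y,\qquad\ell_0:=\Big(\frac{\alpha(1-\sigma_y^2)}{\alpha+\tilde\sigma^2}\Big)^{1/2}.$$

We have left the stepsize condition out of the framework. In [16, (26)], the largest eigenvalue of

$$\begin{bmatrix}\sigma_x^2&\tilde\sigma\ell\\ \tilde\sigma\ell&\sigma_y^2+\ell^2\end{bmatrix}$$

must be at most $\sigma^2$, with $\sigma<1$ for the pointwise bound and $\sigma\le1$ for the ergodic bound. These requirements are equivalent to $\ell<\ell_0$ and $\ell\le\ell_0$, respectively. Thus the case $\sigma>1$ raised in [16] is the case $\ell>\ell_0$.

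## 3 Iteration-complexity under skew coupling

In this section, we extend both bounds to a threshold $\ell_*\ge\ell_0$. Besides A.1–A.4, we assume:

**A.5** $F(x,y)=(G(x)+Ky,\ H(y)-K^*x)$, where $G$ and $H$ are continuous and monotone, and $K:\mathbb Y\to\mathbb X$ is linear with $\|K\|\le L_{xy}$.

Subsection 3.1 defines the threshold, Subsection 3.2 proves the main estimate, and Subsection 3.3 derives the bounds.

### 3.1 The stepsize threshold

Consider the convex quadratic

$$\Gamma(t):=(t+\tilde\sigma)\Big(\frac{2(1+t)}\beta-1-\tilde\sigma\Big).$$

Since $\Gamma(-\tilde\sigma)=0<\alpha$, the equation $\Gamma(t)=\alpha$ has exactly one root $\hat\mu>-\tilde\sigma$. For $t\ge-\tilde\sigma$, the sign of $\Gamma(t)-\alpha$ is that of $t-\hat\mu$. Define

$$\mu:=\max\{\hat\mu,0\},\qquad\ell_*:=\Big(\frac{\alpha(1-\sigma_y^2)}{\alpha+\tilde\sigma^2-\mu^2}\Big)^{1/2}. \tag{6}$$

In particular, $\mu>0$ if and only if $\Gamma(0)<\alpha$.

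**Lemma 3.1.** *The following statements hold:*

*a) $\ell_*$ is well defined, $\ell_*^2\le4/3$ and $\ell_*^2<2\beta$. Moreover, $\ell_*=\ell_0$ if $\mu=0$, and $\ell_*>\ell_0$ if $\mu>0$.*

*b) Suppose that $\mu>0$, and put*

$$\nu:=\frac\mu{1+\tilde\sigma},\quad\Lambda:=\frac{2(1+\mu)}\beta-1-\tilde\sigma,\quad c_1:=2\beta-\frac{\beta^2}{1+\nu},\quad c_2:=\frac{\beta^2}\nu-2\beta.$$

*Then $\Lambda>0$, $\nu\le\beta/2$, $c_2\ge0$, and*

$$\ell_*^2=\frac{\beta^2\Lambda}{1+\mu}=2\beta-\frac{\beta^2(1+\tilde\sigma)}{1+\mu}, \tag{7}$$

$$\alpha=\nu\Lambda+\tilde\sigma(1+\nu)\Lambda,\qquad c_1-\ell_*^2=\frac{\tilde\sigma\ell_*^2}{(1+\nu)\Lambda},\qquad c_2+\ell_*^2=\frac{\ell_*^2}{\nu\Lambda}. \tag{8}$$

*c) If $\tilde\sigma=\sigma_x$, then $\ell\le\ell_*$ is condition (3). If in addition $\mu>0$, then*

$$\frac2{\ell_*^2}=\frac1{1-\sigma_x}+\frac1{1-\sigma_y}-\frac12. \tag{9}$$

*Proof.* b) The equation $\Gamma(\mu)=\alpha$ reads $\alpha=(\mu+\tilde\sigma)\Lambda$. This gives $\Lambda>0$ and the first identity in (8). Since

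$$\Gamma\big((1+\tilde\sigma)\beta/2\big)=1+\tilde\sigma+2\tilde\sigma/\beta\ge\alpha,$$

we have $\nu\le\beta/2$, and hence $c_2\ge0$. Next,

$$\alpha+\tilde\sigma^2-\mu^2=(\mu+\tilde\sigma)(\Lambda+\tilde\sigma-\mu)=(\mu+\tilde\sigma)(1+\mu)(2-\beta)/\beta>0.$$

As $1-\sigma_y^2=\beta(2-\beta)$, this yields (7). The second expression in (7) gives

$$c_1-\ell_*^2=\frac{\beta^2\tilde\sigma}{(1+\mu)(1+\nu)},\qquad c_2+\ell_*^2=\frac{\beta^2}{(1+\mu)\nu},$$

and the first expression turns these into the remaining identities in (8).

a) If $\mu=0$, then $\ell_*^2=\ell_0^2\le\beta(2-\beta)$, and the claims follow. If $\mu>0$, the denominator in (6) is positive as shown above, so $\ell_*>\ell_0$. Moreover, b) gives $\ell_*^2\le c_1\le4\beta/(2+\beta)$, which implies both upper bounds.

c) Let $t=1-(1+\sigma_x)(1+\sigma_y)/2$. The two factors of $\Gamma(t)$ equal $(1+\sigma_x)\beta/2$ and $2(1-\sigma_x)/\beta$, so $t=\hat\mu$. Now (3) follows from (6), and (9) follows from (7). ∎

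### 3.2 The main estimate

Fix a solution $z^*=(x^*,y^*)$. The operators $G+A$ and $H+B$ are maximal monotone, and they satisfy $G+A^\varepsilon\subset(G+A)^\varepsilon$ and $H+B^\varepsilon\subset(H+B)^\varepsilon$. Replace $A$, $B$ and $K$ by

$$\lambda[(G+A)(\cdot+x^*)+Ky^*],\qquad\lambda[(H+B)(\cdot+y^*)-K^*x^*],\qquad\lambda K.$$

Transform $\tilde a_k,\tilde b_k$ accordingly, translate the iterates by $-z^*$, and multiply $v_k,\varepsilon_k^x,\varepsilon_k^y$ by $\lambda$. This preserves (4), (5) and step 3. In this subsection we may therefore assume that

$$\lambda=1,\quad z^*=0,\quad G=0,\quad H=0,\quad0\in A(0),\quad0\in B(0),\quad\|K\|\le\ell. \tag{10}$$

Put $p_k:=\tilde x_k-x_{k-1}$ and $q_k:=\tilde y_k-y_{k-1}$. Then

$$\tilde x_k-x_k=r_k^x+Kq_k,\qquad\tilde y_k-y_k=r_k^y,\qquad K^*\tilde x_k=\tilde b_k+q_k-r_k^y. \tag{11}$$

By (10) and the definition of the enlargement,

$$\gamma_k:=\langle\tilde z_k,v_k\rangle+\varepsilon_k^x+\varepsilon_k^y=\big(\langle\tilde x_k,\tilde a_k\rangle+\varepsilon^x_k\big)+\big(\langle\tilde y_k,\tilde b_k\rangle+\varepsilon^y_k\big)\ge0.$$

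The first lemma is the usual one-step estimate of HPE-type methods.

**Lemma 3.2.** *For every $k\ge1$,*

$$\|z_{k-1}\|^2-\|z_k\|^2-2\gamma_k\ge\alpha\|p_k\|^2-2\langle r_k^x,Kq_k\rangle-\|Kq_k\|^2+(1-\sigma_y^2)\|q_k\|^2. \tag{12}$$

*Proof.* Since $v_k=z_{k-1}-z_k$, the left-hand side equals

$$\|\tilde z_k-z_{k-1}\|^2-\|\tilde z_k-z_k\|^2-2\varepsilon_k^x-2\varepsilon^y_k.$$

Substitute (11), and apply (5) and the first inequality in (4). ∎

When $\ell>\ell_0$, the right-hand side of (12) can be negative. The next lemma provides the inequality that compensates for this.

**Lemma 3.3.** *For every $N\ge1$, there exist $\psi_0,\dots,\psi_N\in\mathbb Y$ with $\psi_N=0$ such that*

$$\sum_{k=1}^N\langle\tilde x_k,K(\psi_k-\psi_{k-1})\rangle\ge\frac\beta2\|\psi_0\|^2-\|y_0\|^2+\sum_{k=1}^N\Big[2\beta\langle q_k,\psi_k\rangle+\frac{\beta^2}2\|q_k-\psi_k\|^2\Big]. \tag{13}$$

*Proof.* Take $\hat y_k$ from Lemma 2.2 with $\tau=\sigma_y/(2\beta)$. For $0\le k\le N$, put

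$$\psi_k:=(\hat y_k-\hat y_{k+1})/\beta,\qquad e_k:=\hat y_k-y_k,$$

so that $\psi_N=0$ and $e_0=-y_0$. For $1\le k\le N$, put

$$\delta_k:=(\psi_k-\psi_{k-1})/2,\qquad\bar\psi_k:=(\psi_k+\psi_{k-1})/2.$$

Then $\tilde y_k-\hat y_k=\sigma_y\delta_k$. Together with (11) and $\hat y_{k-1}=\hat y_k+\beta(\bar\psi_k-\delta_k)$, this gives

$$e_k=r_k^y-\sigma_y\delta_k,\qquad e_{k-1}=q_k-\delta_k+\beta\bar\psi_k. \tag{14}$$

By (11), the left-hand side of (13) is $S:=2\sum_{k=1}^N\langle\tilde b_k+q_k-r^y_k,\delta_k\rangle$. We claim that

$$S\ge\sum_{k=1}^N\Big[\|e_k\|^2+2\langle q_k,\delta_k\rangle-\sigma_y\big(\|q_k\|^2+\|\delta_k\|^2\big)\Big]. \tag{15}$$

If $\sigma_y>0$, Lemma 2.2 and (5) imply

$$2\sum_k\langle\tilde b_k,\delta_k\rangle\ge-\frac2{\sigma_y}\sum_k\varepsilon_k^y\ge\sum_k\Big[\frac{\|r_k^y\|^2}{\sigma_y}-\sigma_y\|q_k\|^2\Big].$$

By (14),

$$\frac{\|r_k^y\|^2}{\sigma_y}-2\langle r^y_k,\delta_k\rangle=\frac{\|e_k\|^2}{\sigma_y}-\sigma_y\|\delta_k\|^2,$$

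and (15) follows because $\sigma_y<1$.

If $\sigma_y=0$, then $r_k^y=e_k=0$ and $\tilde b_k\in B(\hat y_k)$ for $1\le k\le N$. Setting $\tilde b_0:=0\in B(\hat y_0)$, we get

$$2\sum_{k=1}^N\langle\tilde b_k,\delta_k\rangle=\sum_{k=0}^{N-1}\langle\tilde b_k-\tilde b_{k+1},\hat y_k-\hat y_{k+1}\rangle\ge0,$$

which again proves (15).

Expanding $\|e_{k-1}\|^2$ by means of (14), we see that the $k$-th summand in (15) equals

$$\|e_k\|^2-\|e_{k-1}\|^2+\frac\beta2\big(\|\psi_{k-1}\|^2-\|\psi_k\|^2\big)+2\beta\langle q_k,\psi_k\rangle+\beta\|q_k-\delta_k\|^2+\beta^2\|\bar\psi_k\|^2.$$

Since $\beta\le1$ and $\psi_k=\delta_k+\bar\psi_k$, the last two terms add up to at least $(\beta^2/2)\|q_k-\psi_k\|^2$. Summing over $k$ gives (13). ∎

For $\ell\le\ell_*$, define

$$\Delta:=\ell_*^2-\ell^2,\qquad\theta:=\frac{\Delta\beta^2}{\Delta+\beta^2}\in[0,1). \tag{16}$$

**Proposition 3.4.** *If $\ell\le\ell_*$, then for every $N\ge1$,*

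$$\|z_N\|^2+2\sum_{k=1}^N\gamma_k+\theta\sum_{k=1}^N\|q_k\|^2\le3\|z_0\|^2. \tag{17}$$

*Proof.* Suppose first that $\mu=0$. Use $\|r^x_k\|\le\tilde\sigma\|p_k\|$ and $\|K\|\le\ell$, and minimize over $\|p_k\|$. This bounds the right-hand side of (12) from below by

$$\Big[1-\sigma_y^2-\frac{\alpha+\tilde\sigma^2}\alpha\,\ell^2\Big]\|q_k\|^2=\frac{\alpha+\tilde\sigma^2}\alpha\,\Delta\|q_k\|^2\ge\theta\|q_k\|^2,$$

and summation gives (17).

Now suppose that $\mu>0$, and use the constants of Lemma 3.1(b). With $\psi_k$ as in Lemma 3.3, put $\varphi_k:=\nu\psi_k$ and $w_k:=q_k+\varphi_k$. Using (11), telescoping the terms $\langle x_k,K\varphi_k\rangle$, and recalling that $\varphi_N=0$, we obtain

$$\sum_{k=1}^N\langle\tilde x_k,K(\varphi_k-\varphi_{k-1})\rangle=\sum_{k=1}^N\big[\langle r^x_k+Kq_k,K\varphi_k\rangle-\langle p_k,K\varphi_{k-1}\rangle\big]-\langle x_0,K\varphi_0\rangle.$$

Hence (13), multiplied by $2\nu$, becomes

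$$\begin{aligned}0\ge{}&\frac\beta\nu\|\varphi_0\|^2+2\langle x_0,K\varphi_0\rangle-2\nu\|y_0\|^2\\&+\sum_{k=1}^N\Big[4\beta\langle q_k,\varphi_k\rangle+\frac{\beta^2}\nu\|\nu q_k-\varphi_k\|^2-2\langle r_k^x+Kq_k,K\varphi_k\rangle+2\langle p_k,K\varphi_{k-1}\rangle\Big].\end{aligned} \tag{18}$$

We add (18) to the sum of (12) over $k$, and use the identities

$$-\|Kq_k\|^2-2\langle Kq_k,K\varphi_k\rangle=\|K\varphi_k\|^2-\|Kw_k\|^2,$$

$$(1-\sigma_y^2)\|q_k\|^2+4\beta\langle q_k,\varphi_k\rangle+\frac{\beta^2}\nu\|\nu q_k-\varphi_k\|^2=c_1\|w_k\|^2+c_2\|\varphi_k\|^2+\frac{\beta^2}{1+\nu}\|\nu q_k-\varphi_k\|^2.$$

On both sides of the second identity, the coefficients of $\|q_k\|^2$, $\langle q_k,\varphi_k\rangle$ and $\|\varphi_k\|^2$ are $2\beta-\beta^2+\nu\beta^2$, $4\beta-2\beta^2$ and $\beta^2/\nu$.

Next, split $\alpha$ as in (8), and shift the index of the terms $\|K\varphi_k\|^2+c_2\|\varphi_k\|^2$ using $\varphi_N=0$. The result is

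$$\|z_0\|^2-\|z_N\|^2-2\sum_{k=1}^N\gamma_k\ge R_0+\sum_{k=1}^N\Big[P_k+Q_k+\frac{\beta^2}{1+\nu}\|\nu q_k-\varphi_k\|^2\Big], \tag{19}$$

where

$$\begin{aligned}P_k&:=\nu\Lambda\|p_k\|^2+2\langle p_k,K\varphi_{k-1}\rangle+\|K\varphi_{k-1}\|^2+c_2\|\varphi_{k-1}\|^2,\\Q_k&:=\tilde\sigma(1+\nu)\Lambda\|p_k\|^2-2\langle r_k^x,Kw_k\rangle-\|Kw_k\|^2+c_1\|w_k\|^2,\\R_0&:=(\beta/\nu-c_2)\|\varphi_0\|^2-\|K\varphi_0\|^2+2\langle x_0,K\varphi_0\rangle-2\nu\|y_0\|^2.\end{aligned}$$

We estimate these terms in turn. Since $c_2\ge0$ and $\|K\|\le\ell_*$, the last identity in (8) gives

$$P_k\ge\nu\Lambda\|p_k\|^2+2\langle p_k,K\varphi_{k-1}\rangle+\frac{\|K\varphi_{k-1}\|^2}{\nu\Lambda}\ge0.$$

The second inequality in (4) and the middle identity in (8) give

$$Q_k\ge\tilde\sigma\Big[(1+\nu)\Lambda\|p_k\|^2-2\ell_*\|p_k\|\|w_k\|+\frac{\ell_*^2\|w_k\|^2}{(1+\nu)\Lambda}\Big]+\Delta\|w_k\|^2\ge\Delta\|w_k\|^2.$$

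If $\Delta>0$, the Cauchy-Schwarz inequality applied to $(1+\nu)q_k=w_k+(\nu q_k-\varphi_k)$ yields

$$\Delta\|w_k\|^2+\frac{\beta^2}{1+\nu}\|\nu q_k-\varphi_k\|^2\ge\frac{(1+\nu)^2\|q_k\|^2}{1/\Delta+(1+\nu)/\beta^2}\ge\theta\|q_k\|^2.$$

So the $k$-th summand on the right of (19) is at least $\theta\|q_k\|^2$. The same holds if $\Delta=0$, because then $\theta=0$.

Finally, $\nu\le\beta/2$ implies $2\nu\le1$ and $\beta/\nu-c_2=\beta(1-\beta)/\nu+2\beta\ge2$. As $\|K\|^2\le4/3$, we obtain

$$R_0\ge\tfrac12\|K\varphi_0\|^2+2\langle x_0,K\varphi_0\rangle-\|y_0\|^2\ge-2\|z_0\|^2.$$

Inserting these estimates into (19) proves (17). ∎

### 3.3 Pointwise and ergodic bounds

The next two theorems are stated for the original data, without the normalization (10).

**Theorem 3.5.** *Assume A.1–A.5 and $\lambda L_{xy}<\ell_*$, and let $\theta>0$ be given by (16). Then, for every instance of the framework and every $k\ge1$, there exists $i\le k$ such that*

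$$\big\|F(\tilde z_i)+(\tilde a_i,\tilde b_i)\big\|\le\frac{13\,d_0}{\lambda\alpha\sqrt{\theta k}},\qquad\varepsilon_i^x+\varepsilon_i^y\le\frac{8\,d_0^2}{\lambda\alpha^2\theta k}.$$

*Moreover, $\{z_k\}$ and $\{\tilde z_k\}$ converge to a common solution of (1).*

*Proof.* Normalize as in (10), with $z^*$ the solution closest to $z_0$. Since $\tilde\sigma^2\le1-\alpha$ and $\ell^2\le4/3$, the right-hand side of (12) is at least

$$\frac\alpha2\|p_k\|^2-\ell^2\Big(1+\frac{2\tilde\sigma^2}\alpha\Big)\|q_k\|^2\ge\frac\alpha2\|(p_k,q_k)\|^2-\Big(\frac8{3\alpha}-\frac56\Big)\|q_k\|^2.$$

Sum (12), and use the bound $\sum_k\|q_k\|^2\le3d_0^2/\theta$ from (17). Since $\theta<1$, we get

$$\sum_{k=1}^\infty\|(p_k,q_k)\|^2\le\frac2\alpha\Big(1+\frac8{\alpha\theta}-\frac5{2\theta}\Big)d_0^2\le\frac{16d_0^2}{\alpha^2\theta}.$$

By (4), (5) and (11),

$$\|v_i\|\le(2+\ell)\|(p_i,q_i)\|,\qquad2(\varepsilon_i^x+\varepsilon_i^y)\le\|(p_i,q_i)\|^2.$$

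As $4(2+\ell)<13$, an index $i\le k$ minimizing $\|(p_i,q_i)\|$ satisfies both bounds.

These estimates also show that $\tilde z_k-z_{k-1}$, $v_k$, $\varepsilon_k^x$ and $\varepsilon_k^y$ tend to zero. By (17), $\{z_k\}$ has a cluster point $\bar z$. Passing to the limit in the inequalities that define the enlargements, and using maximality, we see that $\bar z$ solves (1). Now apply Proposition 3.4 with $z^*=\bar z$ and starting point $z_j$. It gives $\|z_N-\bar z\|^2\le3\|z_j-\bar z\|^2$ for all $N\ge j$, so both sequences converge to $\bar z$. ∎

**Theorem 3.6.** *Assume A.1–A.5 and $\lambda L_{xy}\le\ell_*$. For an instance of the framework, define*

$$\tilde F_k^a:=\frac1k\sum_{i=1}^kF(\tilde z_i),\qquad\varepsilon^a_{k,F}:=\frac1k\sum_{i=1}^k\langle\tilde z_i-\tilde z_k^a,F(\tilde z_i)\rangle,$$

$$\varepsilon^a_{k,A}:=\frac1k\sum_{i=1}^k\big(\varepsilon_i^x+\langle\tilde x_i-\tilde x_k^a,\tilde a_i\rangle\big),\qquad\varepsilon^a_{k,B}:=\frac1k\sum_{i=1}^k\big(\varepsilon_i^y+\langle\tilde y_i-\tilde y_k^a,\tilde b_i\rangle\big).$$

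*Then, for every $k\ge1$, these three scalars are nonnegative,*

$$\tilde F^a_k\in F^{\varepsilon^a_{k,F}}(\tilde z_k^a),\qquad\tilde a_k^a\in A^{\varepsilon^a_{k,A}}(\tilde x_k^a),\qquad\tilde b_k^a\in B^{\varepsilon^a_{k,B}}(\tilde y_k^a),$$

*and*

$$\big\|\tilde F_k^a+(\tilde a_k^a,\tilde b_k^a)\big\|\le\frac{3d_0}{\lambda k},\qquad\varepsilon^a_{k,F}+\varepsilon^a_{k,A}+\varepsilon^a_{k,B}\le\frac{30\,d_0^2}{(1-\tilde\sigma)(1-\sigma_y)\lambda k}.$$

*Proof.* Nonnegativity and the inclusions follow from Theorem 2.1. The two quantities to be bounded are $\|v_k^a\|$ and

$$\bar\varepsilon_k:=\frac1k\sum_{i=1}^k\big(\varepsilon_i^x+\varepsilon_i^y+\langle\tilde z_i-\tilde z_k^a,v_i\rangle\big).$$

Normalize as in the previous proof, which multiplies both by $\lambda$. By (17), $\|z_i\|\le\sqrt3\,d_0$ for all $i$. Hence $k\|v_k^a\|=\|z_0-z_k\|\le(1+\sqrt3)d_0$, which proves the first bound.

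By (4), (5) and (11),

$$\beta\|q_i\|\le\|y_i-y_{i-1}\|,\qquad(1-\tilde\sigma)\|p_i\|\le\|x_i-x_{i-1}\|+\ell\|q_i\|.$$

Since $1+(1+\ell)^2\le6$ and $\|z_i-z_{i-1}\|\le2\sqrt3\,d_0$, it follows that

$$\|\tilde z_i\|\le\|z_{i-1}\|+\frac{\|x_i-x_{i-1}\|+(1+\ell)\|y_i-y_{i-1}\|}{(1-\tilde\sigma)\beta}\le\frac{(\sqrt3+6\sqrt2)\,d_0}{(1-\tilde\sigma)\beta}.$$

Using (17) once more, we conclude that

$$k\bar\varepsilon_k=\sum_{i=1}^k\gamma_i-\langle\tilde z_k^a,z_0-z_k\rangle\le\frac32d_0^2+\frac{(\sqrt3+6\sqrt2)(1+\sqrt3)\,d_0^2}{(1-\tilde\sigma)\beta}\le\frac{30\,d_0^2}{(1-\tilde\sigma)\beta}.\qquad∎$$

## 4 Sharpness of the stepsize conditions

In this section, we show that $\ell_*$ is the exact threshold under A.5, and that $\ell_0$ is the exact threshold without it. In each example, an iteration multiplies the current point by a fixed real or complex scalar.

After scaling the operators, we may take $\lambda=1$. We let $\mathbb X=\mathbb Y=\mathbb K$, where $\mathbb K$ is $\mathbb R$ or $\mathbb C$ with the real inner product $\langle x,x'\rangle=\operatorname{Re}(x\overline{x'})$.

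**Lemma 4.1.** *Let $x,a\in\mathbb K$ and $\varepsilon\ge0$ satisfy $\langle a,x\rangle\ge-\varepsilon$. Then there is a maximal monotone $A$ such that $0\in A(0)$ and $\zeta a\in A^{|\zeta|^2\varepsilon}(\zeta x)$ for all $\zeta\in\mathbb K$. If $x\ne0$, then $A$ can be taken to be multiplication by a scalar.*

*Proof.* If $x=0$, take the operator with graph $\{0\}\times\mathbb K$. Otherwise, let $t:=\max\{0,-\operatorname{Re}(a/x)\}$, and let $A$ be multiplication by $a/x+2t$, which has nonnegative real part. If $t=0$, then $a=A(x)$. If $t>0$, then for all $x'$,

$$\langle a-A(x'),x-x'\rangle=t|x-x'|^2-2t\langle x,x-x'\rangle\ge-t|x|^2=\langle a,x\rangle\ge-\varepsilon.$$

The same argument applies to $(\zeta x,\zeta a,|\zeta|^2\varepsilon)$. ∎

Given $\kappa\in(0,\ell]$, $p\in\mathbb K$ and $m\in\mathbb K$ with $0<\operatorname{Re}m\le1/2$, define

$$\xi:=\tilde\sigma|p|+\kappa-p,\qquad\tilde x:=m\xi+p,\qquad\tilde y:=1-m\beta,\qquad\varepsilon:=\tfrac12(\sigma_x^2-\tilde\sigma^2)|p|^2. \tag{20}$$

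**Lemma 4.2.** *Let $F$ be a monotone $\mathbb K$-linear map on $\mathbb K^2$ with $F_x(0,y)=\kappa y$. Suppose that $(\tilde a,\tilde b):=(\xi,-\beta)-F(\tilde x,\tilde y)$ satisfies*

$$\langle\tilde a,\tilde x\rangle\ge-\varepsilon,\qquad\langle\tilde b,\tilde y\rangle\ge0. \tag{21}$$

*Then there are $A,B$ for which A.1–A.4 hold, and an instance of the framework such that:*

*a) if $\operatorname{Re}m=1/2$, then $\|v_k\|$ is a positive constant;*

*b) if $\operatorname{Re}m<1/2$, then $\|v_k\|\to\infty$ and $\|v_k^a\|\to\infty$.*

*Proof.* Obtain $A$ and $B$ by applying Lemma 4.1 to $(\tilde x,\tilde a,\varepsilon)$ and $(\tilde y,\tilde b,0)$. The origin solves (1). Start from $z_0=m(\xi,-\beta)$, and use these two triples in the first iteration. Then

$$\tilde x-x_0=p,\qquad\tilde y-y_0=1,\qquad r^x_1=\xi-\kappa+p=\tilde\sigma|p|,\qquad r^y_1=1-\beta=\sigma_y.$$

So (4) and (5) hold, and $z_1=\zeta z_0$ with $\zeta:=1-1/m$. By Lemma 4.1, the same iteration, scaled by $\zeta^{k-1}$, is admissible at step $k$. This gives

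$$v_k=\zeta^{k-1}(\xi,-\beta),\qquad v_k^a=(1-\zeta^k)z_0/k.$$

Both claims follow from $|\zeta|^2=1+(1-2\operatorname{Re}m)/|m|^2$. ∎

**Theorem 4.3.** *Fix the tolerances, $\lambda$ and $L_{xy}$. The following statements hold:*

*a) If $\ell\ge\ell_*$, there are a problem satisfying A.1–A.5, with $\dim\mathbb X=\dim\mathbb Y\le2$, and an instance of the framework with the following behavior. When $\ell=\ell_*$, $\|v_k\|$ is a positive constant. When $\ell>\ell_*$, both $\|v_k\|$ and $\|v_k^a\|$ tend to infinity.*

*b) If A.5 is not required, then a) holds with $\ell_0$ in place of $\ell_*$.*

*Proof.* We first record two identities for the choice $|p|=\tilde\sigma\kappa/\alpha$. By (20),

$$\begin{aligned}2\langle(\xi,-\beta),(\tilde x,\tilde y)\rangle+2\varepsilon&=(2\operatorname{Re}m-1)(|\xi|^2+\beta^2)+|\xi+p|^2-|p|^2+2\varepsilon-(1-\sigma_y^2)\\&=(2\operatorname{Re}m-1)(|\xi|^2+\beta^2)+(1-\sigma_y^2)\big(\kappa^2/\ell_0^2-1\big).\end{aligned} \tag{22}$$

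If, in addition, $p\ge0$ and $m=1/2$, then

$$\kappa\tilde x=\frac{\kappa^2(\alpha+\tilde\sigma+\tilde\sigma^2)}{2\alpha}=\frac{\kappa^2}{\ell_0^2}\Big[\beta+\frac{\beta^2(\Gamma(0)-\alpha)}{2(\alpha+\tilde\sigma^2)}\Big]. \tag{23}$$

We now verify the hypotheses of Lemma 4.2 in three cases.

*Case 1: statements a) and b) for $\mu=0$.* Here $\ell_*=\ell_0$ and $\Gamma(0)\ge\alpha$. Take $\mathbb K=\mathbb C$, $\kappa=\ell$ and $F(x,y)=(\kappa y,-\kappa x)$. Let $p$ range over the circle $|p|=\varrho:=\tilde\sigma\kappa/\alpha$, and let $m=m_0+i\tau$ with $\tau\in\mathbb R$. We choose $m_0$ so that:

- the expression (22) is nonnegative for all such $(p,\tau)$;
- $\kappa\tilde x\ge\beta$ at $(p,\tau)=(\varrho,0)$.

By (22) and (23), $m_0=1/2$ has these properties if $\ell=\ell_0$. If $\ell>\ell_0$, then every $m_0<1/2$ close enough to $1/2$ has them.

The function $h(p,\tau):=\langle\tilde b,\tilde y\rangle=\langle\kappa\tilde x-\beta,\tilde y\rangle$ is continuous, and $h(\varrho,0)\ge0$. For $p=-\varrho$, the number $\xi$ is real and positive, and

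$$h(-\varrho,\tau)=h(-\varrho,0)-\kappa\xi\beta\tau^2,$$

which is negative for large $\tau$. The parameter set is connected, so $h$ vanishes at some point. Since $F$ is skew, at that point $\langle\tilde a,\tilde x\rangle=\langle(\xi,-\beta),(\tilde x,\tilde y)\rangle\ge-\varepsilon$. Thus (21) holds.

*Case 2: statement a) for $\mu>0$.* Take $\mathbb K=\mathbb R$ and $F(x,y)=(\kappa y,-\kappa x)$. If $\ell=\ell_*$, let $\kappa=\ell_*$. Otherwise, take any $\kappa\in(\ell_*,\ell]$ with $\kappa^2<2\beta$, which is possible by Lemma 3.1(a). For $m\in(0,1/2]$, put

$$p:=\frac{\beta/\kappa-m\kappa}{1-m(1-\tilde\sigma)}>0.$$

Then $\tilde x=\beta/\kappa$, $\tilde b=0$ and $\tilde a=m\kappa\beta-(1-\tilde\sigma)p$. It remains to arrange that $\tilde a\tilde x+\varepsilon\ge0$.

Let $t:=\beta^2(1+\tilde\sigma)/(2\beta-\kappa^2)-1$. For $m=1/2$, we have $\tilde x/p=(1+t)/\beta$ and $\kappa\beta/p=2(1+t)-\beta(1+\tilde\sigma)$. Therefore

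$$\frac{2(\tilde a\tilde x+\varepsilon)}{p^2}=\big[2(t+\tilde\sigma)-\beta(1+\tilde\sigma)\big]\frac{1+t}\beta+\sigma_x^2-\tilde\sigma^2=\Gamma(t)-\alpha.$$

If $\kappa=\ell_*$, then $t=\mu$ by (7), so (21) holds with $m=1/2$. If $\kappa>\ell_*$, then $t>\mu$ and the expression above is positive. By continuity, (21) then holds for some $m<1/2$.

*Case 3: statement b) for $\mu>0$.* Take $\mathbb K=\mathbb R$ and $p=\tilde\sigma\kappa/\alpha$, and choose $m$ so that (22) vanishes. Then $m=1/2$ for $\kappa=\ell_0$, and $m<1/2$ for $\kappa>\ell_0$. Since $\Gamma(0)<\alpha$, (23) shows that at $\kappa=\ell_0$,

$$m>0,\qquad\tilde y>0,\qquad0<\kappa\tilde x<\beta.$$

If $\ell=\ell_0$, take $\kappa=\ell_0$. Otherwise, take $\kappa\in(\ell_0,\ell]$ so close to $\ell_0$ that these inequalities persist. Define

$$F(x,y):=\frac\beta{\tilde x}(y,-x)+\frac{\beta/\tilde x-\kappa}{\tilde x\tilde y}\,(\tilde yx-\tilde xy)\,(\tilde y,-\tilde x).$$

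This is the sum of a skew map and a positive semidefinite map. It satisfies $F_x(0,y)=\kappa y$ and $F(\tilde x,\tilde y)=(\beta\tilde y/\tilde x,-\beta)$. Hence $\tilde b=0$ and $\tilde a\tilde x=\xi\tilde x-\beta\tilde y=-\varepsilon$, so (21) holds. ∎

Two further observations complete the picture. First, an instance that is admissible for some tolerances remains admissible for larger ones. Since $\ell_*^2<2(1-\sigma_y)$, Theorem 4.3(a) with $\sigma_y$ close to one shows that $\sigma_y=1$ permits divergence for every $\lambda>0$, even under A.5.

Second, the results of Section 3 do not extend to arbitrary stepsizes $\lambda_k\le\lambda$, even with exact subproblems. Take $A=B=0$ and $F(x,y)=(y,-x)$ on $\mathbb R^2$. A step of size $\lambda>1$ maps $(1,0)$ to $(1-\lambda^2,\lambda)$, which has norm greater than one. As $j\to\infty$, the composition of $j$ steps of size $t/j$ tends to the rotation by the angle $t$, uniformly for bounded $t$. By the intermediate value theorem, for large $j$ some such composition, with $0<t/j\le\lambda$, maps $(1-\lambda^2,\lambda)$ to a point $(c,0)$ with $c>1$. Repeating this cycle of stepsizes gives exponential growth.

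## 5 The alternating direction method of multipliers with inexact subproblems

In this section, we apply the preceding results to the problem

$$\min\{f(y)+g(s):\ Cy+Ds=c\},$$

where $f,g$ are proper closed convex functions, $C,D$ are linear maps into $\mathbb X$, and $c\in\mathbb X$. We assume that some $(y^*,s^*,x^*)$ satisfies

$$C^*x^*\in\partial f(y^*),\qquad D^*x^*\in\partial g(s^*),\qquad Cy^*+Ds^*=c. \tag{24}$$

**Inexact ADMM:**

0) Take $\rho>0$, $x_0,t_0\in\mathbb X$ and $\sigma_x,\sigma_y\in[0,1)$, and put $k=1$;

1) find $\tilde s_k$, $\tilde x_k$ and $\varepsilon_k^x\ge0$ such that $D^*\tilde x_k\in\partial_{\varepsilon^x_k}g(\tilde s_k)$ and

$$\|\tilde x_k-x_{k-1}+\rho(t_{k-1}+D\tilde s_k-c)\|^2+2\rho\varepsilon_k^x\le\sigma_x^2\|\tilde x_k-x_{k-1}\|^2;$$

2) find $\tilde y_k$, $\hat x_k$ and $\varepsilon_k^y\ge0$ such that $C^*\hat x_k\in\partial_{\varepsilon^y_k}f(\tilde y_k)$ and

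$$\|\hat x_k-\tilde x_k+\rho(C\tilde y_k-t_{k-1})\|^2+2\rho\varepsilon_k^y\le\sigma_y^2\rho^2\|C\tilde y_k-t_{k-1}\|^2;$$

3) put $x_k=x_{k-1}-\rho(C\tilde y_k+D\tilde s_k-c)$ and $t_k=t_{k-1}-(\hat x_k-\tilde x_k)/\rho$, increase $k$ by one, and return to step 1.

**end**

When $\sigma_x=\sigma_y=0$, we have $t_k=C\tilde y_k$, and steps 1 and 2 are the optimality conditions of the two subproblems of the classical ADMM. Exact solutions of the subproblems, when they exist, are admissible for any tolerances. The next result applies to every sequence satisfying steps 1–3, and it needs no rank condition on $C$ or $D$.

**Theorem 5.1.** *Assume (24), and define*

$$\chi:=\frac1{1-\sigma_x}+\frac1{1-\sigma_y},\qquad R:=\Big(\frac1\rho\|x_0-x^*\|^2+\rho\|t_0-Cy^*\|^2\Big)^{1/2},$$

$$v_k:=\Big(\sqrt\rho\,(C\tilde y_k+D\tilde s_k-c),\ \frac{\hat x_k-\tilde x_k}{\sqrt\rho}\Big).$$

*The following statements hold:*

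*a) If $\chi<5/2$, there is a constant $M$, depending only on $\sigma_x$ and $\sigma_y$, such that for every $k\ge1$ some $i\le k$ satisfies $\|v_i\|\le MR/\sqrt k$ and $\varepsilon_i^x+\varepsilon_i^y\le MR^2/k$.*

*b) If $\chi\le5/2$, then for every $k\ge1$ there are $\varepsilon',\varepsilon''\ge0$ such that*

$$D^*\tilde x_k^a\in\partial_{\varepsilon'}g(\tilde s_k^a),\qquad C^*\hat x_k^a\in\partial_{\varepsilon''}f(\tilde y_k^a),\qquad\|v_k^a\|\le\frac{3R}k,\qquad\varepsilon'+\varepsilon''\le\frac{47R^2}k.$$

*c) If $\chi\ge5/2$, there are a problem with scalar blocks satisfying (24) and a run of the method with the following behavior. When $\chi=5/2$, $\|v_k\|$ is a positive constant. When $\chi>5/2$, both $\|v_k\|$ and $\|v_k^a\|$ tend to infinity.*

*Proof.* Multiplying $C,D,c,t_k$ by $\sqrt\rho$ and dividing all multipliers by $\sqrt\rho$, we may assume that $\rho=1$. Adapting the reformulation in [16, Section 7], we set

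$$A:=\partial(g^*\circ D^*)-c,\qquad B:=[\partial(f^*\circ C^*)]^{-1},\qquad F(x,t):=(t,-x).$$

By (24), both composite functions are proper, so $A$ and $B$ are maximal monotone. Also by (24), $(x^*,Cy^*)$ solves (1), so $d_0\le R$.

The inclusion in step 1 is equivalent to $\tilde s_k\in\partial_{\varepsilon_k^x}g^*(D^*\tilde x_k)$, which implies $D\tilde s_k-c\in A^{\varepsilon_k^x}(\tilde x_k)$. In the same way, step 2 gives $C\tilde y_k\in\partial_{\varepsilon_k^y}(f^*\circ C^*)(\hat x_k)$, and hence $\hat x_k\in B^{\varepsilon_k^y}(C\tilde y_k)$. The method is therefore an instance of the framework with $\lambda=L_{xy}=1$, $\tilde\sigma=\sigma_x$, and

$$z_k=(x_k,t_k),\qquad\tilde z_k=(\tilde x_k,C\tilde y_k),\qquad(\tilde a_k,\tilde b_k)=(D\tilde s_k-c,\ \hat x_k).$$

If $\chi<8/3$, both tolerances are smaller than $2/5$. Then $\mu>0$, and (9) gives $\ell_*^2=2/(\chi-1/2)$. Statement a) now follows from Theorem 3.5.

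For b), take $\varepsilon'=\varepsilon^a_{k,A}$ and $\varepsilon''=\varepsilon^a_{k,B}$. These are the numbers $\bar\varepsilon$ of Theorem 2.1 for the pairs $(\tilde s_i,D^*\tilde x_i)$ and $(\tilde y_i,C^*\hat x_i)$ with equal weights, which proves the inclusions. The bounds follow from Theorem 3.6, since $[(1-\sigma_x)(1-\sigma_y)]^{-1}\le\chi^2/4\le25/16$.

For c), if $\chi\ge8/3$, decrease the tolerances until $5/2<\chi<8/3$. In all cases we then have $\ell_*^2\le1<2\beta$, so Case 2 in the proof of Theorem 4.3 applies with $\kappa=1$. In that example $\varepsilon=0$, $B=0$ and $A(x)=\omega x$ for some $\omega\ge0$. It is a run of the inexact ADMM for $C=D=1$, $c=0$, $f=0$ and $g^*(x)=\omega x^2/2$. ∎

For example, the ergodic bound holds for $\sigma_x=\sigma_y=1/5$. It also holds when one subproblem is solved exactly and the other has tolerance $1/3$.

## 6 Concluding remarks

For constant stepsizes and tolerances smaller than one, the range of validity of the BD-HPE complexity bounds is now known exactly in two problem classes. The threshold for $\lambda L_{xy}$ is $\ell_0$ under general monotone coupling and $\ell_*$ under skew linear coupling. The improvement over [16] lies in the admissible stepsizes and tolerances. The orders of the bounds are unchanged, and we have not optimized their numerical constants.

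The inclusion $0\in A(x)+B(x)$ is reduced in [16, Section 6] to a problem satisfying A.5 with $K=I$. Taking $\lambda=1$ and $\tilde\sigma=\sigma_x$ there, Theorems 3.5 and 3.6 give complexity bounds for a Douglas-Rachford method with two inexact resolvents and no under-relaxation, under the tolerance conditions of Theorem 5.1(a) and (b).

Finally, Theorem 4.3 concerns the worst errors allowed by (4) and (5), so a particular subproblem solver may admit larger stepsizes. We also leave open the exact threshold when $F$ comes from a convex-concave function with nonlinear coupling.
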